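# On the Condition Number of the Random Neural Tangent Kernel with Many Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $k\times k$ Neural Tangent Kernel (NTK) of a ReLU network with $k$ outputs, at a single input and at Gaussian initialization. In a feedforward network of depth $d$ and width $n$ with He scaling, each diagonal entry concentrates as soon as $d/n\to0$. We prove lower bounds showing that the matrix needs much more width. For $d=O(n)$ and $k\le n$, its condition number has exact order $(1+kd/n)^2$. For $1\ll d\ll n$ and $k\ll n$, we find both extreme eigenvalues with sharp constants, as explicit functions of $\gamma=2kd/n$. As $\gamma\to\infty$ their ratio is asymptotic to $(\gamma/\Lambda)^2$, where $\Lambda=0.6627\ldots$ is the Laplace limit. For $d\ll n$, no layerwise learning rates bring the condition number below $(1-o(1))(1+2k\bar d/n)$, where $\bar d$ is the rate-weighted distance of the layers from the output. For residual networks with an orthonormal readout and infinitely many branches of total variance $T\ll n$, the kernel of the branch weights has the same spectral edges, with $\gamma=2kT/n$.

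## 1. Introduction

Many neural networks have a large output dimension. A classifier has one output per class, and a generator has one per coordinate of its sample. When a network $f(x,\theta)\in\mathbb R^k$ follows the gradient flow of a loss $\mathcal L$ on one example, its output satisfies

$$\frac{df}{dt}=-K\,\nabla_f\mathcal L,\qquad K=\frac{\partial f}{\partial\theta}\frac{\partial f}{\partial\theta}^{\top}\in\mathbb R^{k\times k}.$$

The matrix $K$ is the Neural Tangent Kernel at that example (Jacot et al., 2018). In the linearized model with squared loss, its largest eigenvalue limits the step size and its smallest eigenvalue sets the slowest rate. At infinite width and fixed $k$ it is a multiple of the identity.

Hu & Huang (2021) described how this picture changes at finite width when $k=1$. They found the law of each layer's kernel and bounded all moments of the total kernel by means of a randomness coefficient, which is about $5d/n$ for feedforward networks. For residual networks with total branch variance $T$, the part that accumulates with depth is $4T/n$. They also remark that their results extend to vector outputs.

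That remark is correct for each diagonal entry. We ask how far the resulting stability extends to the matrix. The answer is governed by the randomness coefficient *multiplied by $k$*. A kernel whose diagonal entries are each asymptotically deterministic can have a diverging condition number. Our contributions are the following.

- For feedforward networks with $d=O(n)$ and $k\le n$, we prove matching upper and lower bounds of order $(1+kd/n)^2$ on the condition number.
- For $1\ll d\ll n$, we find the sharp asymptotics of the largest eigenvalue for every $k$, and of the smallest eigenvalue for $k\ll n$.
- For $d\ll n$, we prove a lower bound that holds simultaneously for all layerwise learning rates, including rates chosen after seeing the weights. For $d\to\infty$, an explicit choice attains it up to a factor 5.
- We obtain the same sharp edges for the branch weights of residual networks with infinitely many branches, when $T\ll n$.

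| Regime | Smallest eigenvalue | Largest eigenvalue | Condition number |
|---|---|---|---|
| $\gamma\to0$ | $1$ | $1$ | $1$ |
| $\gamma$ fixed | $\lambda_-(\gamma)$ | $\lambda_+(\gamma)$ | $\lambda_+/\lambda_-$ |
| $\gamma\to\infty$ | $1/(2\gamma)$ | $\gamma/(2\Lambda^2)$ | $(\gamma/\Lambda)^2$ |

Table 1: The normalized feedforward NTK for $1\ll d\ll n$ and $k\ll n$, with $\gamma=2kd/n$. The scalar randomness coefficient tends to zero in all three rows.

## 2. Related Works

**Scalar Kernels at Finite Width** Hanin & Nica (2020b) and Littwin et al. (2020) estimated the variance of the diagonal NTK. Hu & Huang (2021) treated all moments, and Seleznova & Kutyniok (2022) found the limiting variance at proportional depth and width. These results concern one output. Mohamadi et al. (2023) justified replacing the matrix by a scalar kernel as the width grows at fixed depth and output dimension.

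**Single-Sample Spectra** Hayase & Karakida (2021) derived a free-probability recursion for $K$ when $k=n$. For orthogonal weights near dynamical isometry, they showed that its largest eigenvalue is linear in depth. Chizat & Netrapalli (2024), using Jelassi et al. (2023), obtained the order of the normalized second spectral moment for Gaussian ReLU networks with $k=n$. This implies a condition number at least of order $d$ when the width limit is taken first. We show that it is asymptotic to $d^2/\Lambda^2$. The spectrum of a single Jacobian was studied by Pennington et al. (2017). A parameter analogous to $kd/n$, with samples in place of outputs, appears in Hanin & Zlokapa (2023).

**Matrix Perpetuities** The kernel is close to an exponential functional of a matrix random walk. Stationary laws of such functionals are studied by Rider & Valkó (2016), Gautié et al. (2021), Belinschi et al. (2025) and Kołodziejek & Szpojankowski (2026). The finite-time density of the Brownian model has been studied in the physics of scattering delay times (Ossipov, 2018; Grabsch & Texier, 2020), and we do not claim that density as new. A density does not exclude outliers. Our results locate the extreme eigenvalues of the network kernels in joint limits of $k$, depth and width.

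## 3. Preliminary

**Feedforward Networks** Fix an input $x_0\ne0$ and a depth $d\ge2$. Let

$$y_i=\sigma_iW_ix_{i-1}+b_i\quad(1\le i\le d),\qquad x_i=\mathrm{ReLU}(y_i)\quad(1\le i<d).$$

Hidden layers have width $n$, and the output is $y_d\in\mathbb R^k$. The weights are independent standard Gaussians. The biases are trainable and start at zero. We take $\sigma_i^2=2/n$ for $i\ge2$ and put $q=\sigma_1^2\|x_0\|^2>0$.

**Neural Tangent Kernel** Let $J_i=\partial y_d/\partial y_i$ and $q_i=\sigma_i^2\|x_{i-1}\|^2$. The kernel of layer $i$, the total kernel and its normalization by the infinite-width value are

$$K_i=(1+q_i)J_iJ_i^\top,\qquad K=\sum_{i=1}^dK_i,\qquad \bar K=\frac{K}{d(1+q)}.$$

We write $\kappa=\lambda_{\max}/\lambda_{\min}$.

**Residual Networks** Let $0\ne x_0\in\mathbb R^n$, let $T>0$, and set

$$x_{i+1}=x_i+\sqrt{T/m}\;F_i(x_i)\quad(0\le i<m),\qquad f=Ux_m .$$

The branches $F_i:\mathbb R^n\to\mathbb R^n$ are independent Gaussian ReLU networks with zero biases. They have a common shape with $L$ weight layers, independent of $m$, and are scaled so that $\mathbf E\|F_i(x)\|^2=\|x\|^2$. The readout $U$ is an independent uniform $k\times n$ matrix with orthonormal rows. We denote by $K^{(m)}$ the NTK of the branch weights.

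**Asymptotic Notation** Unless stated otherwise, $n\to\infty$ and all other parameters may depend on $n$. We write $A\sim_PB$ if $A/B\to1$ in probability, and $A=\Theta_P(B)$ if $A/B$ and $B/A$ are both bounded in probability.

**Edge Functions** For $\gamma>0$ define

$$\lambda_+(\gamma)=\min_{w>0}\left[\frac{\sinh 2w}{2w}+\gamma\frac{\cosh^2w}{2w^2}\right],\qquad \lambda_-(\gamma)=\max_{0<v<\pi/2}\left[\frac{\sin 2v}{2v}-\gamma\frac{\cos^2v}{2v^2}\right].$$

Both are positive and continuous, and both tend to 1 as $\gamma\to0$. Let $\Lambda=\max_{w>0}w/\cosh w$. As $\gamma\to\infty$,

$$\lambda_+(\gamma)\sim\frac{\gamma}{2\Lambda^2},\qquad\lambda_-(\gamma)\sim\frac1{2\gamma}.\tag{1}$$

For the second relation, write the bracket as $c\sin v-\gamma c^2/2$ with $c=(\cos v)/v$. This is at most $1/(2\gamma)$, and $c=1/\gamma$ attains that value asymptotically.

## 4. Feedforward Networks

We begin with the order of the extreme eigenvalues in the whole range where the randomness coefficient is bounded.

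**Theorem 1** (Order of the condition number). *If $d=O(n)$, $1\le k\le n$ and $\gamma=2kd/n$, then*

$$\lambda_{\max}(\bar K)=\Theta_P(1+\gamma),\qquad\lambda_{\min}(\bar K)=\Theta_P\Big(\frac1{1+\gamma}\Big),\qquad\kappa(K)=\Theta_P\big((1+\gamma)^2\big).$$

When the randomness coefficient vanishes, we can also determine the constants.

**Theorem 2** (Sharp spectral edges). *Let $d\to\infty$, $d=o(n)$ and $\gamma=2kd/n$. For every sequence $k\ge1$,*

$$\lambda_{\max}(\bar K)\sim_P\lambda_+(\gamma).$$

*If also $k=o(n)$, then*

$$\lambda_{\min}(\bar K)\sim_P\lambda_-(\gamma).$$

*If instead $k\ge n$, then $\lambda_{\min}(\bar K)\sim_P1/d$. In particular, $\kappa(K)\sim_Pd^2/\Lambda^2$ for $k=n$.*

**Remark 1.** For $k\ll n$ and $\gamma\to\infty$, Theorem 2 gives $\kappa(K)\sim_P(4/\Lambda^2)(kd/n)^2$, where $4/\Lambda^2\approx9.11$. At $n=2kd$ the edges are already about $0.31$ and $2.88$.

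**Remark 2.** The matrix $K$ is a principal block of the NTK Gram matrix of any data set containing $x_0$. By interlacing, our lower bounds on $\kappa$ hold for every such data set.

Next we ask whether layerwise learning rates can repair the conditioning. For rates $\eta_i\ge0$, not all zero, put

$$K_\eta=\sum_i\eta_iK_i,\qquad\bar d(\eta)=\frac{\sum_i\eta_i(d-i)}{\sum_i\eta_i}.$$

**Theorem 3** (Lower bound for all learning rates). *Let $d=o(n)$ and $h=y_d/\|y_d\|$. Uniformly in $i$,*

$$e_1^\top K_ie_1\sim_P1+q,\qquad h^\top K_ih\sim_P(1+q)\Big(1+\frac{2k(d-i)}n\Big).$$

*Consequently,*

$$\inf_\eta\frac{\kappa(K_\eta)}{1+2k\bar d(\eta)/n}\ge1-o_P(1).$$

*If also $d\to\infty$, the rates $\eta=(1,\dots,1,d+1)$ have $\bar d=(d-1)/4$ and make this ratio at most $5$ with probability tending to one.*

**Remark 3.** Theorem 3 of Hu & Huang (2021) says that the weight kernels of all layers have the same law in any fixed direction. In the direction of the network's own output, the first and last layers differ by a factor of about $1+\gamma$.

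**Corollary 1** (Threshold for concentration). *If $d=o(n)$, then $\|\bar K-I\|\to0$ in probability if and only if $kd/n\to0$.*

## 5. Residual Networks

The same two functions describe the limit of infinitely many branches.

**Theorem 4** (Spectral edges of the residual NTK). *For fixed $n,k,T$, the kernel $K^{(m)}$ converges in law as $m\to\infty$ to a random matrix with mean $(LTe^T\|x_0\|^2/n)\,I$. Let $\bar K^\infty$ be this limit, normalized to have mean $I$. If $n\to\infty$, $T=o(n)$, $1\le k\le n$ and $\gamma=2kT/n$, then*

$$\lambda_{\max}(\bar K^\infty)\sim_P\lambda_+(\gamma),\qquad\lambda_{\min}(\bar K^\infty)\sim_P\lambda_-(\gamma).$$

**Remark 4.** The scalar stability criterion of Hu & Huang (2021, Remark 8) is $T=O(n)$. Within the range $T=o(n)$, Theorem 4 shows that the condition number stays bounded exactly when $T=O(n/k)$, whatever the shape of the branches. For $k=o(n)$ the same holds with a fixed Gaussian readout $W$, because $W=(WW^\top)^{1/2}U$ and $\|WW^\top/n-I\|\to0$.

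## 6. Overview of Proof

### 6.1. Gram Walks

Both architectures reduce to one model. For a square matrix $Y$, let $a_j(Y)$ be the average of its $j\times j$ principal minors. We set $a_0=1$, and $a_j=0$ when $j$ exceeds the size of $Y$.

A *Gram walk* of length $d$ and width $N$ consists of independent random matrices $G_1,\dots,G_{d-1}$ of compatible sizes. The matrix $G_1$ has $k$ rows, and its law is invariant under left multiplication by $O(k)$. We require numbers $N_\ell$ with $\max_\ell|N_\ell/N-1|\to0$ such that the following hold.

**(a)** For every $Y\succeq0$ and $j\ge0$,
$$\mathbf E\,a_j(G_\ell YG_\ell^\top)\le e^{-j(j-1)/(2N_\ell)}a_j(Y).$$

**(b)** The law of $\xi_\ell=\log\|G_\ell^\top v\|^2$ is the same for all unit vectors $v$, and $\mathbf Ee^{\xi_\ell}=1$. With an absolute implied constant,
$$\log\mathbf Ee^{c\xi_\ell}=\frac{c^2}{N_\ell}+O\Big(\frac{|c|}N+\frac{|c|^3}{N^2}\Big)\qquad(|c|\le N_\ell/4).$$

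Set $P_0=I$ and

$$P_\ell=(G_1\cdots G_\ell)(G_1\cdots G_\ell)^\top,\qquad X=\frac1d\sum_{\ell=0}^{d-1}P_\ell,\qquad M=\frac Nd,\qquad\gamma=\frac kM .$$

**Proposition 1.** *If $d\to\infty$ and $M\to\infty$, then $\lambda_{\max}(X)\sim_P\lambda_+(\gamma)$. If also $k=o(N)$, then $\lambda_{\min}(X)\sim_P\lambda_-(\gamma)$.*

### 6.2. From the Scalar Kernel to the Spectrum

By (b), for a fixed unit vector $v$ we have $v^\top P_\ell v=e^{S_\ell}$, where $S_\ell$ has independent increments distributed as $\xi_\ell$. The variable $Q=v^\top Xv$ is the kernel with one output. Its tails are governed by

$$\mathcal E(x)=\min\Big\{\tfrac12\int_0^1\dot\phi^2\;:\;\phi(0)=0,\ \int_0^1e^{\phi}=x\Big\}.\tag{2}$$

**Lemma 1** (Scalar tails). *If $d,M\to\infty$, then $\mathbf P(Q\ge x)\le e^{-M(\mathcal E(x)/2-o(1))}$ for fixed $x>1$. The same bound holds for $\mathbf P(Q\le x)$ when $0<x<1$.*

**Lemma 2** (Determinant bound). *For all $\eta_\ell\ge0$ and all real $u_\ell$,*

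$$\mathbf E\det\sum_{\ell=0}^{d-1}\eta_\ell P_\ell\le\exp\Big\{\sum_{\ell=1}^{d-1}\frac{N_\ell}2\Big(u_\ell+\frac1{2N_\ell}\Big)^2\Big\}\Big(\sum_{\ell=0}^{d-1}\eta_\ell e^{-u_1-\dots-u_\ell}\Big)^k.$$

For $z<0$, Lemma 1 bounds $\det(X-z)$ from below and Lemma 2 bounds it from above. Both lead to problem (2), so the bounds match and determine the limiting spectrum. An eigenvalue outside this spectrum would then make large deviations of $Q$ more likely than Lemma 1 permits.

The link between quadratic forms and extreme eigenvalues follows the spherical-integral ideas of Guionnet & Maïda (2005) and Guionnet & Husson (2020). The recursion for minors is the one underlying finite free convolution (Marcus et al., 2022); see also Le Bihan & Kołodziejek (2026). Complete proofs are in Appendices A–D.

## 7. Conclusion

For $d\ll n$, concentration of the scalar NTK extends to $k$ outputs exactly when $n\gg kd$. For $k\le n$ the condition number grows quadratically beyond this threshold. Layerwise learning rates can make the growth linear, but no slower while $\bar d$ remains comparable to $d$.

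All our results concern initialization. They give only lower bounds for several inputs, and only orders of magnitude when $d$ is proportional to $n$. How the spectrum changes during training is left open.

## A. Basic Estimates

### A.1. The Variational Problem

The solution of (2) is known (Pirjol & Zhu, 2016), and we recall its derivation. A minimizer exists by weak compactness. It satisfies $\ddot\phi=-ce^\phi$ and $\dot\phi(1)=0$ for a Lagrange multiplier $c$. Put $2w^2=ce^{\phi(1)}$. Uniqueness for the differential equation gives

$$e^{\phi(t)}=\frac{\cosh^2w}{\cosh^2(w(1-t))},\qquad w^2\in(-\pi^2/4,\infty).$$

Integration gives the first two formulas below, and differentiating them gives the third:

$$x=\frac{\sinh2w}{2w},\qquad\mathcal E(x)=2w^2-2w\tanh w,\qquad\mathcal E'(x)=\frac{2w^2}{\cosh^2w}.$$

The map $w^2\mapsto x$ is analytic, has positive derivative, and has range $(0,\infty)$. Hence $\mathcal E$ is analytic, decreases on $(0,1]$ and increases on $[1,\infty)$. Also $\mathcal E(1)=0$ and $\mathcal E''(1)=3$. For $w=iv$ we have $2/x-\mathcal E(x)=2v\cot v+2v^2<7$, so

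$$\mathcal E(x)\ge2/x-7\qquad(x>0).\tag{3}$$

Fix $\gamma>0$ and let $\zeta(x)=x+\gamma/\mathcal E'(x)$. This is the bracket in the definition of $\lambda_\pm$.

For $x>1$, it equals $\gamma/(2w^2)$ plus a power series in $w^2$ with positive coefficients. It is strictly convex in $w^2$ and has a unique critical point $x_+$, with value $\lambda_+$.

For $x<1$, the critical points solve

$$\gamma=\frac{v(\sin2v-2v\cos2v)}{v\sin2v+2\cos^2v}.$$

On $(0,\pi/2)$ the numerator increases from $0$ and the denominator decreases to $0$. So there is a unique critical point $x_-$, with value $\lambda_-$, and $\zeta>0$ on $(0,x_-]$.

Thus $\zeta$ maps $(x_-,1)$ onto $(-\infty,\lambda_-)$ and $(1,x_+)$ onto $(\lambda_+,\infty)$. Its inverse $x(z)$ is analytic on these half-lines, and $|x'(z)|\to\infty$ as $z\to\lambda_\pm$. It is also analytic in $1/z$ at infinity, because $1/\zeta$ has a simple zero at $1$.

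### A.2. Proof of Lemma 1

Let $S(t)=S_{\min(\lfloor dt\rfloor,d-1)}$, so that $Q=\int_0^1e^{S(t)}dt$. For fixed $\theta$, condition (b) gives, uniformly in $s<t$,

$$\frac1M\log\mathbf Ee^{\theta M(S(t)-S(s))}=\theta^2(t-s)+o(1).$$

Fix an integer $r$, and let $\phi$ interpolate $S$ linearly between the points $i/r$. By the Gärtner–Ellis theorem, its $r$ increments satisfy the large deviation upper bound with speed $M$ and rate $\frac14\int\dot\phi^2$.

Apply Doob's inequality to the exponential martingales with $\theta=\pm r\epsilon/2$. Outside an event of probability $e^{-M(r\epsilon^2/4-o(1))}$, the path stays within $\epsilon$ of its starting value on each of the $r$ intervals. Then $\|S-\phi\|_\infty\le2\epsilon$.

In that case $Q\ge x$ forces $\int e^\phi\ge xe^{-2\epsilon}$. If $xe^{-2\epsilon}>1$, this implies $\frac14\int\dot\phi^2\ge\frac12\mathcal E(xe^{-2\epsilon})$. Let $r\to\infty$ and then $\epsilon\to0$. The lower tail is identical, with $xe^{2\epsilon}<1$. ∎

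### A.3. Proof of Lemma 2

Define $Y_{d-1}=\eta_{d-1}I$ and $Y_{\ell-1}=\eta_{\ell-1}I+G_\ell Y_\ell G_\ell^\top$. Then $Y_0=\sum_\ell\eta_\ell P_\ell$. Suppose that $\mathbf Ea_j(Y_\ell)\le C\rho^j$ for all $j\ge0$. This holds at $\ell=d-1$ with $C=1$ and $\rho=\eta_{d-1}$.

Completing a square gives

$$-\frac{j(j-1)}{2N_\ell}\le c_\ell-u_\ell j,\qquad c_\ell=\frac{N_\ell}2\Big(u_\ell+\frac1{2N_\ell}\Big)^2.$$

By (a), $\mathbf Ea_j(G_\ell Y_\ell G_\ell^\top)\le Ce^{c_\ell}(\rho e^{-u_\ell})^j$. For $j$ at most the size of $Z$, expanding the minors gives $a_j(\eta I+Z)=\sum_i\binom ji\eta^{j-i}a_i(Z)$. Therefore

$$\mathbf Ea_j(Y_{\ell-1})\le Ce^{c_\ell}(\eta_{\ell-1}+\rho e^{-u_\ell})^j.$$

Iterate down to $Y_0$ and take $j=k$. ∎

We record one special case. For $s>0$ take $u_\ell=\int_{\ell-1}^\ell2(s+t)^{-1}dt$. Then $\sum u_\ell^2\le4/s$ by Cauchy–Schwarz, and $\sum_{\ell\ge0}(1+\ell/s)^{-2}\le1+s$. Minkowski's inequality gives, for $\eta\ge0$,

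$$\mathbf E\det(\eta I+dX)\le\exp\Big\{(1+o(1))\Big(\sqrt{2N/s}+\sqrt{d/(8N)}\Big)^2\Big\}(\eta+1+s)^k.\tag{4}$$

## B. Proof of Proposition 1

By passing to subsequences, we may assume that $\gamma$ converges in $[0,\infty]$. In B.1 and B.2 the limit is finite and positive, and we denote it by $\gamma$. In that case $k\to\infty$.

### B.1. The Limiting Spectrum

For $z<0$ put

$$F(z)=\min_{0<x\le1}\big[\log(x-z)+\mathcal E(x)/\gamma\big].$$

A minimizer is interior and solves $\zeta(x)=z$, so it equals $x(z)$. We claim that

$$\tfrac1k\log\det(X-z)\to F(z)\quad\text{in probability}.\tag{5}$$

Let $\phi$ be the minimizer of (2) for $x=x(z)$. Apply Lemma 2 to $X-z$ with $u_\ell=\phi((\ell-1)/d)-\phi(\ell/d)$. This gives

$$\mathbf E\det(X-z)\le e^{M(\mathcal E(x)+o(1))}(x-z+o(1))^k=e^{k(F(z)+o(1))}.$$

In the other direction, polar coordinates give $(\det A)^{-1/2}=\mathbf E_v(v^\top Av)^{-k/2}$ for $A\succ0$ and $v$ uniform on the unit sphere. Split the range of $Q$ into short subintervals of $[0,1]$ and the interval $(1,\infty)$. Lemma 1 then yields

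$$\mathbf E\det(X-z)^{-1/2}=\mathbf E(Q-z)^{-k/2}\le e^{-k(F(z)-o(1))/2}.$$

Markov's inequality applied to these two bounds proves (5).

Pass to a subsequence on which (5) holds almost surely for all rational $z<0$. The case $z=-1$ shows that the empirical spectral measures are tight. The functions in (5) are concave in $z$, so their derivatives converge too. The spectral measures therefore converge to the probability measure $\mu$ on $[0,\infty)$ determined by

$$\int\frac{\mu(d\lambda)}{z-\lambda}=F'(z)=\frac1{z-x(z)}\qquad(z<0).\tag{6}$$

To locate the support we use Pringsheim's theorem: a power series with nonnegative coefficients and finite radius $R$ is singular at $R$.

The Taylor coefficients of the left side of (6) at $z=-1$ have one sign. Its first singularity to the right of $-1$ is therefore $\min\operatorname{supp}\mu$. The right side is analytic up to $\lambda_-$, where its derivative blows up. Hence $\min\operatorname{supp}\mu=\lambda_-$.

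Next, (6) gives $\int(1-t\lambda)^{-1}\mu(d\lambda)=(1-t\,x(1/t))^{-1}$ for $t<0$. The right side continues analytically through $t=0$, and its first positive singularity is $1/\lambda_+$. By monotone convergence as $t\uparrow0$, its Taylor coefficients at $0$ are the moments of $\mu$. Hence $\max\operatorname{supp}\mu=\lambda_+$.

The outer equality in (6) now extends to all real $z\notin[\lambda_-,\lambda_+]$. For such $z$, with $x=x(z)$, we obtain

$$\int\frac{z-x}{z-\lambda}\,d\mu=1,\qquad\int\lambda\frac{z-x}{z-\lambda}\,d\mu=x,\qquad\int\log\frac{z-\lambda}{z-x}\,d\mu=\frac{\mathcal E(x)}\gamma.\tag{7}$$

The first two identities restate (6). In the third, both sides have the same derivative in $z$ and vanish at infinity.

### B.2. Absence of Outliers

Let $\mathbf P_v$ denote probability over uniform $v$ with $X$ fixed. By Lemma 1 and Markov's inequality, along a further subsequence we have almost surely

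$$\mathbf P_v(Q\ge y)\le\exp\big\{-\tfrac k2(\mathcal E(y)/\gamma-o(1))\big\}\tag{8}$$

for every rational $y>1$. The analogous lower-tail bound holds for every rational $y\in(0,1)$. Fix such a realization, with eigenvalues $\lambda_1\ge\dots\ge\lambda_k$.

Suppose that $\lambda_1\ge\lambda_*>\lambda_+$ infinitely often, and restrict to those indices. Choose $z\in(\lambda_+,\lambda_*)$, and let $x=x(z)>1$. Represent $Q$ as $\sum\lambda_ig_i^2/\sum g_i^2$ with independent standard Gaussians $g_i$. For $t>0$, consider the product measure under which

$$g_1\sim\mathcal N(\sqrt{tk},1),\qquad g_i\sim\mathcal N(0,s_i),\qquad s_i=\frac{z-x}{z-\min(\lambda_i,\lambda_+)}\quad(i\ge2).$$

The $s_i$ are bounded away from zero and infinity. By (7) and the law of large numbers, under this measure

$$Q\ge\frac{x+t\lambda_*}{1+t}-o_P(1).$$

Under the same measure, its log-likelihood ratio with respect to the standard Gaussian measure is

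$$\frac{tk}2+\frac12\sum_{i\ge2}(s_i-1-\log s_i)+o_P(k)=\frac k2\Big(t+\frac{\mathcal E(x)}\gamma+o_P(1)\Big).$$

Undoing the change of measure gives $\mathbf P_v(Q\ge y)\ge\exp\{-\frac k2(t+\mathcal E(x)/\gamma+o(1))\}$ for every $y<(x+t\lambda_*)/(1+t)$. Comparison with (8) yields

$$\mathcal E\Big(\frac{x+t\lambda_*}{1+t}\Big)\le\mathcal E(x)+\gamma t .$$

Differentiating at $t=0$, we get

$$\mathcal E'(x)(\lambda_*-x)\le\gamma=\mathcal E'(x)(z-x).\tag{9}$$

Since $\mathcal E'(x)>0$, this contradicts $\lambda_*>z$. Thus $\limsup\lambda_1\le\lambda_+$.

Now suppose that $\lambda_k\le\lambda_*<\lambda_-$ infinitely often. Choose $z\in(\lambda_*,\lambda_-)$, so that $z<x=x(z)<1$. Shift $g_k$ instead of $g_1$, and use $s_i=(z-x)/(z-\max(\lambda_i,\lambda_-))$ for $i<k$. These variances are bounded away from zero and infinity because $\lambda_1$ is bounded.

Under this measure $Q\le(x+t\lambda_*)/(1+t)+o_P(1)$, and the likelihood ratio has the same asymptotics. The lower-tail version of (8) again gives (9). This time $\mathcal E'(x)<0$, so (9) contradicts $\lambda_*<z$.

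Both $\lambda_\pm$ belong to the support of $\mu$. Hence $\lambda_1\to\lambda_+$ and $\lambda_k\to\lambda_-$.

### B.3. The Case $\gamma\to0$

A $1/4$-net $\mathcal V$ of the unit sphere can be chosen with at most $9^k$ points, and

$$\|X-I\|\le2\max_{v\in\mathcal V}|v^\top Xv-1|.\tag{10}$$

Since $k=o(M)$, Lemma 1 and a union bound give $\|X-I\|\to0$ in probability.

### B.4. The Case $\gamma\to\infty$

**Largest eigenvalue.** Fix $\gamma'>0$ and let $k'=\lfloor\gamma'M\rfloor$. Then $k'\to\infty$ and $k'/k\to0$. Keeping the first $k'$ rows of $G_1$ gives another Gram walk. By B.2, the largest eigenvalue of the $k'\times k'$ corner of $X$ tends to $\lambda_+(\gamma')$.

Let $H$ be an independent standard Gaussian $k'\times k$ matrix. By rotation invariance, that corner has the law of $(HH^\top)^{-1/2}HXH^\top(HH^\top)^{-1/2}$. Since $\|HH^\top/k-I\|\to0$, we get $\|HX^{1/2}\|^2/k\to\lambda_+(\gamma')$ in probability.

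Gordon's (1985) inequality states that $\mathbf E\|HB\|\le\|B\|_F+\sqrt{k'}\|B\|$ for fixed $B$. Together with Gaussian concentration it gives the upper bound below. Testing on a top eigenvector of $X$ gives the lower bound:

$$(1-o_P(1))\sqrt{k'\lambda_1}\le\|HX^{1/2}\|\le\sqrt{\operatorname{tr}X}+(1+o_P(1))\sqrt{k'\lambda_1}.$$

Divide by $\sqrt{k\gamma'}$, and use $k'/(k\gamma')\sim1/\gamma$ and $\mathbf E\operatorname{tr}X=k$. Letting $\gamma'\to\infty$ and applying (1) proves $\lambda_1/\gamma\to1/(2\Lambda^2)$.

**Smallest eigenvalue.** Assume $k=o(N)$. Fix $\gamma'>0$, and let $X'$ be the matrix of the walk truncated at length $d'=\lceil\gamma'N/k\rceil$. For large $n$ we have $d'\le d$. Both $d'$ and $N/d'$ diverge, and $\gamma X\succeq\gamma'X'$. By B.2 and (1), letting $\gamma'\to\infty$ gives

$$\lambda_{\min}(\gamma X)\ge\tfrac12-o_P(1).$$

For the converse, put $F_\infty(z)=\min_{y>0}[\log(y-z)+2/y]$ for $z<0$. Applying (5) to $X'$ and using (3) gives

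$$\tfrac1k\log\det(\gamma X-z)\ge F_\infty(z)-7/\gamma'-o_P(1).$$

Inequality (4) with $s=yN/k$ and $\eta=-zN/k$ gives the upper bound $F_\infty(z)+o_P(1)$. So the limit is $F_\infty(z)$, whose minimizer is $y=1+\sqrt{1-2z}$.

As in B.1, the spectral measure of $\gamma X$ converges to the law with Stieltjes transform $F_\infty'(z)=-2/(1+\sqrt{1-2z})^2$. Its first singularity is at $1/2$, which is therefore the lowest point of the support. Hence $\lambda_{\min}(\gamma X)\le1/2+o_P(1)$. ∎

## C. Proofs for Feedforward Networks

### C.1. Reduction to a Gram Walk

We first replace the ReLU gates by independent fair masks, as in Hanin & Nica (2020a). Fix nonzero diagonal $0$–$1$ matrices $D_1,\dots,D_{d-1}$, and consider the linear network with $x_i=D_iy_i$. The ReLU network has these gates exactly when the signs of this linear network's preactivations agree with them.

Take diagonal sign matrices $R_i$, with $R_0=I$ and $R_d=I$. The map $W_i\mapsto R_iW_iR_{i-1}$ preserves the law of the weights. In the linear network it sends $y_i$ to $R_iy_i$. It leaves $J_iJ_i^\top$, $q_i$, $y_d$ and the input–output Jacobian unchanged.

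Almost surely, exactly one of these $2^{n(d-1)}$ maps makes all signs agree with the masks. So each such gate pattern has probability $2^{-n(d-1)}$. Given the pattern, the invariant quantities have their joint law in the unconditioned linear network. Patterns containing a zero mask have total probability at most $d2^{-n}$.

Let $N_\ell=\operatorname{rank}D_{d-\ell}$ and $N_0=k$. Delete the inactive neurons, and let $G_\ell$ be the remaining block of $W_{d-\ell+1}$ divided by $\sqrt{N_\ell}$. Then

$$K_{d-\ell}=(1+q)\,\omega_\ell P_\ell,\qquad\omega_\ell=\frac{1+q_{d-\ell}}{1+q}\prod_{j=1}^\ell\frac{2N_j}n.$$

We will use the following estimate. Let $d=O(n)$, and let $Z_1,\dots,Z_d$ be independent with $\mathbf EZ_j=1+O(1/n)$ and $\mathbf E(Z_j-1)^4=O(n^{-2})$. Then

$$\max_{a\le b}\Big|\sum_{j=a}^b\log Z_j\Big|=O_P\big(\sqrt{d/n}\big).\tag{11}$$

Indeed, all $|Z_j-1|\le1/2$ with probability $1-O(d/n^2)$. On that event $|\log Z_j-(Z_j-1)|\le(Z_j-1)^2$, and the inequalities of Kolmogorov and Markov apply.

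The factors $2N_j/n$ satisfy these hypotheses. So do the ratios $q_{i+1}/q_i$, each of which is an average of $n$ independent variables of mean one. Therefore

$$\max_\ell|\log\omega_\ell|=O_P\big(\sqrt{d/n}\big).\tag{12}$$

In particular, $\bar K$ and $X$ agree in the positive semidefinite order up to factors $e^{\pm O_P(\sqrt{d/n})}$.

By Hoeffding's inequality, $\max_{\ell\ge1}|2N_\ell/n-1|\le n^{-1/3}$ with probability tending to one. Conditionally on any such masks, $(G_\ell)$ is a Gram walk with $N=n/2$, as we now check.

For (a), the Cauchy–Binet formula shows that every principal $j$-minor of $G_\ell YG_\ell^\top$ has mean $a_j(Y)\prod_{i<j}(1-i/N_\ell)$.

For (b), we have $e^{\xi_\ell}\sim\chi^2_{N_\ell}/N_\ell$. The derivative of $\log\mathbf Ee^{c\xi_\ell}$ is

$$\frac{\Gamma'}{\Gamma}\Big(\frac{N_\ell}2+c\Big)-\log\frac{N_\ell}2=\log\Big(1+\frac{2c}{N_\ell}\Big)+O\Big(\frac1N\Big),$$

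and integrating gives (b).

### C.2. Proof of Theorem 2

The first two assertions follow from Proposition 1 and (12). For $\ell\ge1$, the range of $P_\ell$ lies in the range of $G_1$. If $k\ge n$, this subspace has dimension at most $N_1<k$, so $\lambda_{\min}(X)=1/d$. The case $k=n$ now follows from (1) with $\gamma=2d$. ∎

### C.3. Proof of Theorem 3

Assume for the moment only that $d=O(n)$. Put $h_0=h$. For $\ell\ge1$, let $h_\ell\in\mathbb R^{N_\ell}$ be the unit vector along the active coordinates of $x_{d-\ell}$. Then $G_\ell h_\ell=\rho_\ell h_{\ell-1}$, where the variables $N_\ell\rho_\ell^2\sim\chi^2_{N_{\ell-1}}$ are independent. Conditionally on the forward pass,

$$G_\ell=\rho_\ell h_{\ell-1}h_\ell^\top+\widetilde G_\ell(I-h_\ell h_\ell^\top),$$

where the $\widetilde G_\ell$ are independent copies of the unconditioned matrices.

Let $r_\ell=G_\ell^\top\cdots G_1^\top h$. Its component along $h_\ell$ is $\rho_1\cdots\rho_\ell$. Splitting off that component gives

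$$\|r_\ell\|^2=(\rho_1\cdots\rho_\ell)^2+Z_\ell\|r_{\ell-1}\|^2,\qquad\|r_0\|=1,$$

with independent $Z_\ell\sim\chi^2_{N_\ell-1}/N_\ell$. Put $V=N_1\rho_1^2\sim\chi_k^2$. Then

$$(\rho_1\cdots\rho_\ell)^2=\frac V{N_\ell}\prod_{j=2}^\ell\frac{N_j\rho_j^2}{N_{j-1}}.$$

Unroll the recursion and apply (11) to both kinds of product. Apply (11) also to the factors $e^{\xi_j}$. Uniformly in $\ell$, we obtain

$$h^\top P_\ell h=e^{O_P(\sqrt{d/n})+o(1)}\Big(1+\frac{2\ell V}n\Big),\qquad e_1^\top P_\ell e_1=e^{O_P(\sqrt{d/n})}.\tag{13}$$

Now let $d=o(n)$. We have $V-k=O_P(\sqrt k)$ and $\ell\sqrt k/n\le\sqrt{d/n}\,(1+\ell k/n)$, so $V$ may be replaced by $k$. With (12), this proves the first assertion. The second follows from

$$\kappa(K_\eta)\ge\frac{h^\top K_\eta h}{e_1^\top K_\eta e_1}.$$

For $\eta=(1,\dots,1,d+1)$, the matrix $K_\eta/(d(1+q))$ agrees with $I+X$ up to factors $1\pm o_P(1)$. Its condition number is at most $(1+o_P(1))(1+\lambda_+(\gamma))$. Taking $w=1$ in the definition of $\lambda_+$ gives

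$$1+\lambda_+(\gamma)\le3+1.2\gamma\le4.8\,(1+\gamma/4).$$

Finally, $2k\bar d/n\sim\gamma/4$ as $d\to\infty$. ∎

### C.4. Proofs of Theorem 1 and Corollary 1

By (12), it suffices to prove four bounds for $X$.

**Lower bound on $\lambda_{\max}$.** Average (13) over $\ell$ and use $V=\Theta_P(k)$. This gives $h^\top Xh=\Theta_P(1+\gamma)$.

**Upper bound on $\lambda_{\max}$.** Let $p=\lceil n/d\rceil$. Since $\mathbf E(\chi^2_N/N)^p\le e^{p^2/N}$, Jensen's inequality gives $\mathbf EQ^p\le e^{O(p^2d/n)}=e^{O(p)}$. Keeping only the top eigenvalue in $Q$ gives

$$\mathbf E_vQ^p\ge\lambda_{\max}^p\prod_{i=0}^{p-1}\frac{2i+1}{2i+k}\ge\Big(\frac{p\,\lambda_{\max}}{e(2p+k)}\Big)^p.$$

Hence $\mathbf E\lambda_{\max}=O(1+k/p)=O(1+\gamma)$.

**Upper bound on $\lambda_{\min}$.** We have $\lambda_{\min}\le X_{11}=O_P(1)$. Inequality (4) with $\eta=0$ and $s=n/k\ge1$ also gives $\lambda_{\min}\le(\det X)^{1/k}=O_P(1/\gamma)$.

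**Lower bound on $\lambda_{\min}$.** Let $0<\epsilon<1$ and $1\le j<d$. Use (b) and Doob's inequality, with exponent a small constant multiple of $\pm\epsilon n/j$. For absolute constants $C,c>0$,

$$\mathbf P\Big(\max_{\ell\le j}|S_\ell|>\epsilon\Big)\le Ce^{-c\epsilon^2n/j}.\tag{14}$$

For $\delta>0$, let $X'$ be the matrix of the walk truncated at length $d'=\min(d,\lceil\delta n/k\rceil)$. If $d'=1$, then $X'=I$. Otherwise, (10) and (14) with $\epsilon=1/5$ give $X'\succeq I/2$, except with probability $C9^ke^{-ck/(25\delta)}$. This probability tends to zero with $\delta$, uniformly in $k$. On the good event,

$$\lambda_{\min}(X)\ge\frac{d'}{2d}\ge\min\Big(\frac12,\frac\delta\gamma\Big).$$

This proves Theorem 1.

For Corollary 1, if $kd/n\to0$, then (10), (12) and (14) give $\|\bar K-I\|\to0$. Conversely, Theorem 3 with equal rates gives $\kappa(K)\ge(1-o_P(1))(1+k(d-1)/n)$. Since $d\ge2$, convergence of $\bar K$ to $I$ forces $kd/n\to0$. ∎

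## D. Proof for Residual Networks

**Infinitely many branches.** Fix $n,k,T$. Let $A_i$ be the Jacobian of $F_i$ at $x_i$, so that $F_i(x_i)=A_ix_i$. By the sign argument in C.1, its conditional law given the past is that of a product with independent fair masks. This includes zero masks, for which both matrices vanish.

Thus the $A_i$ are independent and identically distributed, with all moments finite. By sign and permutation symmetry, their entries are centered and uncorrelated, with variance $1/n$. Put

$$\Phi_i=(I+\sqrt{T/m}\,A_{i-1})\cdots(I+\sqrt{T/m}\,A_0),$$

so that $x_i=\Phi_ix_0$. The diffusion approximation for Markov chains (Stroock & Varadhan, 1979, Section 11.2) shows that $\Phi_{\lfloor mt/T\rfloor}$ converges in law, uniformly on $[0,T]$, to the solution of

$$d\Phi=n^{-1/2}\,dB\,\Phi,\qquad\Phi(0)=I.$$

Here $B$ has independent standard Brownian entries, and $\Phi(t)$ is always invertible. Forward limits of this kind appear in Peluchetti & Favaro (2020) and Hayou (2023).

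Write the weight NTK of $F_i$ at $x_i$ as $\|x_i\|^2\Theta_i$. In the masked network the output is linear in each Gaussian weight matrix, so each layer's kernel has mean $\mathbf EF_iF_i^\top$. Thus $\Theta_i$ has conditional mean $(L/n)I$ given the past, and its conditional second moment is bounded. The chain rule gives

$$K^{(m)}=U\Phi_m\Big[\frac Tm\sum_{i<m}\|x_i\|^2\,\Phi_{i+1}^{-1}\Theta_i\Phi_{i+1}^{-\top}\Big]\Phi_m^\top U^\top.$$

The quantities $\max_i\|\Phi_i^{\pm1}\|$ are bounded in probability, and $\max_i\|A_i\|/\sqrt m\to0$. So replacing $\Phi_{i+1}$ by $\Phi_i$ in the bracket causes an error $o_P(1)$. Replacing $\Theta_i$ by its conditional mean then changes the bracket by a martingale. When stopped at any fixed bound on $\|\Phi_i^{\pm1}\|$, this martingale has variance $O(1/m)$. Therefore $K^{(m)}$ converges in law to

$$\frac Ln\int_0^T\|\Phi(t)x_0\|^2\,U\Psi_t\Psi_t^\top U^\top dt,\qquad\Psi_t=\Phi(T)\Phi(t)^{-1}.\tag{15}$$

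By Itô's formula, for a standard Brownian motion $\beta$,

$$\|\Phi(t)x_0\|^2=\|x_0\|^2\exp\big(t+2\beta_t/\sqrt n-2t/n\big).\tag{16}$$

The matrix $\Psi_t$ is independent of $\Phi(t)$ and has the law of $\Phi(T-t)$. This law is invariant under transposition, since it is a limit of products of i.i.d. factors of the form identity plus Gaussian. So $\mathbf E\Psi_t\Psi_t^\top=e^{T-t}I$, and (15) has the stated mean.

**The spectral edges.** Now let $n\to\infty$ with $T=o(n)$. By (16), $\bar K^\infty$ agrees in the positive semidefinite order, up to factors $1\pm o_P(1)$, with

$$\frac1T\int_0^Te^{-(T-t)}U\Psi_t\Psi_t^\top U^\top dt.$$

For each $n$ this matrix is positive definite and is the almost sure limit of its Riemann sums. Choose the number of steps $d=d(n)\to\infty$ so large that the Riemann sum also agrees up to factors $1\pm o_P(1)$, and so that $\tau=T/d\to0$. The Riemann sum is the matrix $X$ built from

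$$G_\ell=e^{-\tau/2}\,\Phi(T-(\ell-1)\tau)\,\Phi(T-\ell\tau)^{-1},$$

with $G_1$ replaced by $UG_1$. We check that this is a Gram walk with $N_\ell=N=n/(2\tau)$.

By (16) and transposition invariance, $\xi_\ell\sim\mathcal N(-1/N,2/N)$. This gives (b).

For (a), let $H$ be a standard Gaussian $n\times n$ matrix. By Cauchy–Binet, $I+\epsilon H$ multiplies the squared volume of any $j$-frame by a factor of mean

$$1+\epsilon^2\big(j+j(n-j)\big)+O(\epsilon^4).$$

By Itô's formula, the corresponding mean for $\Phi(\tau)$ is $e^{j(n-j+1)\tau/n}$. Diagonalize $Y$ and apply Cauchy–Binet again. This gives

$$\mathbf Ea_j\big(e^{-\tau}\Phi(\tau)Y\Phi(\tau)^\top\big)=e^{-j(j-1)\tau/n}a_j(Y),$$

which is (a). The factor $U$ preserves this bound, because $\mathbf E_Ua_j(UZU^\top)=a_j(Z)$ for $j\le k$. It also supplies the required left invariance.

Finally, $M=n/(2T)\to\infty$, $\gamma=2kT/n$ and $k/N\le2\tau\to0$. Proposition 1 proves Theorem 4. ∎
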